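\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\D}[2]{D_{#1}(#2\,\|\,p_\infty)}
\newcommand{\norm}[2]{\lVert #1\rVert_{#2}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Decay of R\'enyi divergence via the power method]{A short proof of the exponential decay of R\'enyi divergence via the power method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Cao, Lu and Lu on the exponential decay of R\'enyi divergence under the Fokker-Planck equation with a uniformly convex potential, with the same rate, prefactors and waiting times. The proof combines H\"older's inequality with the contraction of two diffusion paths driven by the same noise. It uses no log-Sobolev or Poincar\'e inequality, and no functional is differentiated along the flow.
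\end{abstract}

\maketitle

\section{Introduction and main results}

This note concerns the rate at which a probability density $p_t$ on $\RR^d$, evolving by the Fokker-Planck equation
\begin{equation}\label{eq:fp}
\partial_t p_t=\operatorname{div}(p_t\nabla V)+\Delta p_t,
\end{equation}
approaches the equilibrium $p_\infty=e^{-V}$. Throughout, the potential $V$ is smooth, is normalized so that $p_\infty$ has mass one, and satisfies
\begin{equation}\label{eq:convex}
D^2V(x)\ge K\,\mathbf{I}_d,\qquad x\in\RR^d,
\end{equation}
for a constant $K>0$. A density and its measure are denoted by the same letter.

The usual route to a rate has two stages. The Bakry-\'Emery theorem \cite{BE} turns \eqref{eq:convex} into a log-Sobolev inequality (LSI). One then differentiates a functional of $p_t$ in time and bounds the derivative by the LSI. For the relative entropy, this gives decay at rate $2K$. For a Lebesgue norm with a time-dependent exponent, it is Gross's proof \cite{Gross} of hypercontractivity, a property established by Nelson \cite{Nelson} in the Gaussian case. An account of this theory is given in \cite{BGL}.

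\subsection*{Motivation and main results}
Cao, Lu and Lu \cite{CLL} followed this route to show that the rate $2K$ holds for R\'enyi divergence of every order. Our aim is to prove their theorem without either stage.

\begin{definition}[R\'enyi divergence]
For a probability density $p$, put $h=p/p_\infty$ and
\[
\D{\alpha}{p}=
\begin{cases}
\displaystyle\frac1{\alpha-1}\ln\int h^\alpha\ud p_\infty, & \alpha\in(0,\infty),\ \alpha\ne1,\\[2ex]
\displaystyle\int h\ln h\ud p_\infty, & \alpha=1.
\end{cases}
\]
We also write $\chi^2(p)=\int(h-1)^2\ud p_\infty=e^{\D{2}{p}}-1$.
\end{definition}

\begin{theorem}[{\cite[Theorem 1.2]{CLL}}]\label{thm:main}
Under \eqref{eq:convex}, let $p_t$ solve \eqref{eq:fp} from a probability density $p_0$. Given $\alpha\in(0,\infty)$, set $\tau=\frac1{2K}\ln\max\{1,\alpha-1\}$. Then
\begin{equation}\label{eq:main}
\D{\alpha}{p_t}\le M e^{-2Kt}\qquad\text{for all }t\ge\tau,
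\end{equation}
where
\[
M=\begin{cases}
\D{1}{p_0}, & \alpha\in(0,1],\\
e^{\D{2}{p_0}}-1, & \alpha\in(1,2],\\
(\alpha-1)\bigl(e^{\D{2}{p_0}}-1\bigr), & \alpha\in(2,\infty).
\end{cases}
\]
\end{theorem}

\begin{remark}
In \cite{CLL} the same prefactor $M$ is written as $C\,\D{\alpha}{p_0}$. The smoothness and decay of $p_0$ assumed there will not be needed.
\end{remark}

The difficulty of the theorem lies in hypercontractivity, that is, in showing that the solution operator has norm one from $L^\beta(p_\infty)$ to $L^\alpha(p_\infty)$ for suitable $\alpha>\beta$. We compute this norm by the power method, as one would for a matrix. By H\"older's inequality, a step of the method never decreases the quotient that defines the norm. By \eqref{eq:convex}, it multiplies the Lipschitz constant of the logarithm of the test function by at most
\[
\theta=\frac{\alpha-1}{\beta-1}\,e^{-2Kt}.
\]
If $\theta<1$, the normalized iterates tend to a constant, for which the quotient is one. So the quotient was at most one at the start. The decay of $D_1$ and of $\chi^2$ are limiting cases of the resulting inequality.

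Both ingredients have precedents. The iteration and its monotonicity are Boyd's nonlinear power method \cite{Boyd}. The closest work is that of Gautier, Hein and Tudisco \cite{GHT}. They prove convergence of this method for nonnegative matrices under a condition of the same form as $\theta<1$, with Birkhoff's contraction ratio in place of $e^{-Kt}$, and deduce bounds on log-Sobolev constants of finite Markov chains. Their metric measures the oscillation of $\ln f$, which even the Ornstein-Uhlenbeck semigroup does not strictly contract. We use the Lipschitz constant of $\ln f$ instead. Caputo, M\"unch and Salez \cite{CMS}, building on work of M\"unch, control this quantity by a coupling and insert the bound in the equation for an optimizer, to prove entropy contraction for finite chains. The linear prototype is the principle that a contractive coupling gives a spectral gap; see \cite{Ollivier}.

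Among other approaches, Vempala and Wibisono \cite[Theorem 2]{VW} give a short derivation from the LSI of the slower rate $2K/\alpha$ for $\alpha\ge1$; for the rate $2K$ they refer to hypercontractivity and to \cite{CLL}. Hypercontractivity can also be proved without the LSI. Neveu \cite{Neveu} does so by It\^o calculus in the Gaussian case, and Aoki \emph{et al.}\ \cite{Aoki} construct supersolutions from a gradient bound and the diffusion chain rule. Both arguments rest on a second-order computation along an auxiliary evolution.

\subsection*{Contribution}
The inequalities below are known, and our contribution is the proof. To our knowledge, it has not been observed before that the power method and the coupling together give sharp hypercontractivity under \eqref{eq:convex}. This one argument replaces the Bakry-\'Emery theorem, the Poincar\'e inequality, the dissipation identities and the moving-exponent computation used in \cite{CLL}. The only time derivative left is that of the squared distance between two paths, so there is no integration by parts to justify. The final assembly, by monotonicity in the order and by splitting off the time $\tau$, is that of \cite{CLL}. Their argument also covers potentials that satisfy only an LSI, whereas ours uses the hypothesis \eqref{eq:convex} of the theorem directly.

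Section~\ref{sec:contraction} contains the coupling estimate, and Section~\ref{sec:proof} proves Theorem~\ref{thm:main}.

\section{Fokker-Planck equation as a contraction of log-Lipschitz constants}\label{sec:contraction}

We write $\norm{\cdot}{r}$ for the norm of $L^r(p_\infty)$, $r'=r/(r-1)$ for the conjugate exponent, and $\inner fg=\int fg\ud p_\infty$. For a standard Brownian motion $B$, let
\begin{equation}\label{eq:sde}
X_t^x=x-\int_0^t\nabla V(X_s^x)\ud s+\sqrt2\,B_t,
\qquad P_tf(x)=\mathbb{E}f(X_t^x).
\end{equation}
We take as known only the standard description of \eqref{eq:fp} by this diffusion \cite[Chapters 1 and 3]{BGL}. Namely, \eqref{eq:sde} has a unique global solution, $p_t$ is its law when the starting point has law $p_0$, and the Markov semigroup $P_t$ is symmetric:
\begin{equation}\label{eq:sym}
\inner{P_tf}{g}=\inner{f}{P_tg}\qquad\text{for }f,g\ge0.
\end{equation}
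It follows that $h_t:=p_t/p_\infty$ equals $P_th_0$, that $P_t$ preserves integrals against $p_\infty$, and, by Jensen's inequality, that $\norm{P_tf}{r}\le\norm fr$ for $r\ge1$.

Let $\cA$ be the class of positive functions $f$ such that $\ln f$ is bounded and Lipschitz, and let $\ell(f)$ be the Lipschitz constant of $\ln f$. For $f\in\cA$ and $a>0$ we have
\begin{equation}\label{eq:power}
f^a\in\cA,\qquad \ell(f^a)=a\,\ell(f).
\end{equation}
The effect of $P_t$ on $\ell$ comes from the classical synchronous coupling; compare \cite[Lemma 1]{CMS}.

\begin{lemma}\label{lem:coupling}
If $f\in\cA$, then $P_tf\in\cA$ and $\ell(P_tf)\le e^{-Kt}\ell(f)$.
\end{lemma}

\begin{proof}
The noise cancels in $Z_t=X_t^x-X_t^y$, so \eqref{eq:convex} gives
\[
\frac{\mathrm d}{\mathrm dt}|Z_t|^2=-2Z_t\cdot\bigl(\nabla V(X_t^x)-\nabla V(X_t^y)\bigr)\le-2K|Z_t|^2.
\]
Hence $|Z_t|\le e^{-Kt}|x-y|$, and almost surely
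\[
f(X_t^x)\le f(X_t^y)\exp\bigl(e^{-Kt}\ell(f)\,|x-y|\bigr).
\]
Taking expectations and then logarithms gives the bound on $\ell(P_tf)$. Also $\inf f\le P_tf\le\sup f$, so $P_tf\in\cA$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We state the hypercontractive estimate, deduce the theorem from it in two ranges of $\alpha$, and close with the proof of the estimate.

\subsection{Hypercontractivity and two limiting cases}

\begin{lemma}[Hypercontractivity]\label{lem:hyper}
Let $t\ge0$ and $\alpha,\beta\in(1,\infty)$ satisfy $\theta:=\frac{\alpha-1}{\beta-1}e^{-2Kt}\le1$. Then $\norm{P_tf}{\alpha}\le\norm f\beta$ for all nonnegative $f\in L^\beta(p_\infty)$.
\end{lemma}

Since $\D{\alpha}{p_t}=\frac{\alpha}{\alpha-1}\ln\norm{h_t}{\alpha}$, the case $\theta=1$, $f=h_0$ reads
\begin{equation}\label{eq:renyi}
\D{\alpha}{p_t}\le\frac\alpha\beta\,e^{-2Kt}\D{\beta}{p_0},
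\qquad \alpha-1=(\beta-1)e^{2Kt}.
\end{equation}
Two classical estimates follow by standard limiting arguments.

\begin{lemma}\label{lem:limits}
For all $t\ge0$,
\[
\D{1}{p_t}\le e^{-2Kt}\D{1}{p_0},
\qquad
\chi^2(p_t)\le e^{-2Kt}\chi^2(p_0).
\]
\end{lemma}

\begin{proof}
Suppose first that $h_0$, and hence $h_t$, is bounded. Then both divergences in \eqref{eq:renyi} are continuous in the order, and $\beta\downarrow1$ gives the first bound. For the second, note that a bounded function $u$ with $\int u\ud p_\infty=0$ satisfies
\[
\norm{1+\epsilon u}{r}=1+\tfrac{r-1}2\,\epsilon^2\norm u2^2+O(\epsilon^3)
\qquad\text{as }\epsilon\to0.
\]
Apply Lemma~\ref{lem:hyper} to $f=1+\epsilon(h_0-1)$ with $\beta=2$ and $\alpha=1+e^{2Kt}$. The terms of order $\epsilon^2$ give $e^{2Kt}\norm{h_t-1}{2}^2\le\norm{h_0-1}{2}^2$.

For general $h_0$, we may assume that the right-hand side in question is finite. Apply the bound to $\min\{h_0,n\}/\norm{\min\{h_0,n\}}{1}$. These functions tend to $h_0$, and their images under $P_t$ tend to $h_t$ by monotone convergence. Conclude by Fatou's lemma on the left and dominated convergence on the right.
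\end{proof}

\subsection{Case (I): $\alpha\in(0,2]$}

\begin{proof}[Proof of Theorem \ref{thm:main} in Case (I)]
The number $e^{\D{\alpha}{p}}$ is the power mean of order $\alpha-1$ of $p/p_\infty$ under $p$, so it is nondecreasing in $\alpha$ by Jensen's inequality. Thus $\D{\alpha}{p_t}\le\D{1}{p_t}$ for $\alpha\le1$, and
\[
\D{\alpha}{p_t}\le\D{2}{p_t}=\ln\bigl(1+\chi^2(p_t)\bigr)\le\chi^2(p_t)
\]
for $1<\alpha\le2$. In both ranges, Lemma~\ref{lem:limits} gives \eqref{eq:main}.
\end{proof}

\subsection{Case (II): $\alpha\in(2,\infty)$}

\begin{proof}[Proof of Theorem \ref{thm:main} in Case (II)]
Here $e^{2K\tau}=\alpha-1$. Use \eqref{eq:renyi} with $\beta=2$ on the time interval $[t-\tau,t]$, and Case (I) on $[0,t-\tau]$:
\[
\D{\alpha}{p_t}\le\frac\alpha2\,e^{-2K\tau}\D{2}{p_{t-\tau}}
\le\frac\alpha2\,e^{-2Kt}\chi^2(p_0).
\]
Since $\alpha/2\le\alpha-1$, this implies \eqref{eq:main}.
\end{proof}

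\subsection{The power method}

\begin{proof}[Proof of Lemma \ref{lem:hyper}]
Suppose first that $\theta<1$ and $f\in\cA$. Define
\[
R(f)=\frac{\norm{P_tf}{\alpha}}{\norm f\beta},\qquad
g=(P_tf)^{\alpha-1},\qquad
f_1=(P_tg)^{1/(\beta-1)}.
\]
By \eqref{eq:power} and Lemma~\ref{lem:coupling}, $g$ and $f_1$ belong to $\cA$, and $\ell(f_1)\le\theta\,\ell(f)$.

The powers are chosen to give equality in H\"older's inequality:
\[
\inner{P_tf}{g}=\norm{P_tf}{\alpha}\norm{g}{\alpha'},
\qquad
\inner{f_1}{P_tg}=\norm{f_1}{\beta}\norm{P_tg}{\beta'}.
\]
These identities, the symmetry \eqref{eq:sym} and two uses of H\"older's inequality yield
\[
R(f)\,\norm g{\alpha'}
=\frac{\inner{f}{P_tg}}{\norm f\beta}
\le\norm{P_tg}{\beta'}
=\frac{\inner{P_tf_1}{g}}{\norm{f_1}{\beta}}
\le R(f_1)\,\norm g{\alpha'}.
\]
So $R(f)\le R(f_1)$. Repeating the step $f\mapsto f_1$ produces $f_n\in\cA$ with $R(f)\le R(f_n)$ and $\ell(f_n)\le L_n:=\theta^n\ell(f)$. In particular,
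\[
e^{-L_n|x|}\le f_n(x)/f_n(0)\le e^{L_n|x|},
\]
and therefore
\[
R(f)\le R(f_n)\le\frac{\norm{f_n}{\alpha}}{\norm{f_n}{\beta}}
\le\frac{\norm{e^{L_n|x|}}{\alpha}}{\norm{e^{-L_n|x|}}{\beta}}
\longrightarrow1\qquad\text{as }n\to\infty.
\]
The limit holds by dominated convergence, because $L_n\downarrow0$ and $V$ grows at least quadratically by \eqref{eq:convex}. Thus $R(f)\le1$.

A general nonnegative $f\in L^\beta(p_\infty)$ is a limit in that space of functions $\varphi_k+1/k\in\cA$, where $0\le\varphi_k\in C_c^\infty(\RR^d)$. Their images under $P_t$ tend to $P_tf$ in $L^\beta(p_\infty)$, hence almost everywhere along a subsequence, and Fatou's lemma extends the bound to $f$. Finally, if $\theta=1$, apply the bound with exponents in $(1,\alpha)$ and let them increase to $\alpha$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aoki}
Y.~Aoki, J.~Bennett, N.~Bez, S.~Machihara, K.~Matsuura, and S.~Shiraki,
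\emph{A supersolutions perspective on hypercontractivity},
Ann. Mat. Pura Appl. \textbf{199} (2020), arXiv:1905.07911.

\bibitem{BE}
D.~Bakry and M.~\'Emery,
\emph{Diffusions hypercontractives},
S\'eminaire de Probabilit\'es XIX 1983/84, Springer, 1985, pp.~177--206.

\bibitem{BGL}
D.~Bakry, I.~Gentil, and M.~Ledoux,
\emph{Analysis and geometry of Markov diffusion operators},
Springer, 2014.

\bibitem{Boyd}
D.~W. Boyd,
\emph{The power method for $\ell^p$ norms},
Linear Algebra Appl. \textbf{9} (1974), 95--101.

\bibitem{CLL}
Y.~Cao, J.~Lu, and Y.~Lu,
\emph{Exponential decay of R\'enyi divergence under Fokker-Planck equations},
J. Stat. Phys. \textbf{176} (2019), arXiv:1805.06554.

\bibitem{CMS}
P.~Caputo, F.~M\"unch, and J.~Salez,
\emph{Entropy and curvature: beyond the Peres-Tetali conjecture},
arXiv:2401.17148 (2024).

\bibitem{GHT}
A.~Gautier, M.~Hein, and F.~Tudisco,
\emph{Computing the norm of nonnegative matrices and the log-Sobolev constant of Markov chains},
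arXiv:2002.02447 (2020).

\bibitem{Gross}
L.~Gross,
\emph{Logarithmic Sobolev inequalities},
Amer. J. Math. \textbf{97} (1975), 1061--1083.

\bibitem{Nelson}
E.~Nelson,
\emph{The free Markoff field},
J. Funct. Anal. \textbf{12} (1973), 211--227.

\bibitem{Neveu}
J.~Neveu,
\emph{Sur l'esp\'erance conditionnelle par rapport \`a un mouvement brownien},
Ann. Inst. H. Poincar\'e Sect. B \textbf{12} (1976), 105--109.

\bibitem{Ollivier}
Y.~Ollivier,
\emph{Ricci curvature of Markov chains on metric spaces},
J. Funct. Anal. \textbf{256} (2009), 810--864.

\bibitem{VW}
S.~S. Vempala and A.~Wibisono,
\emph{Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices},
arXiv:1903.08568 (2019).

\end{thebibliography}

\end{document}
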